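# A Short Proof of the Exact MSE Expression for Implicitly Defined Estimators of Non-Random Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given for the theorem of Mehmetcik, Orguner and Candan which expresses the mean square error (MSE) of an implicitly defined estimator as an integral of pairwise comparison probabilities. For a symmetric and unimodal objective function, the identity is shown to hold for each measurement vector separately, where it is the formula for the area of a triangle. Taking the expectation gives the theorem under its original assumptions, with no case analysis. A converse of the per-measurement identity is also given for continuous objective functions.

**Keywords:** Parameter estimation, implicitly defined estimator, maximum likelihood, Ziv-Zakai bound.

## 1. Introduction

The error of an estimator can often be studied through binary decisions between candidate parameter values. For random parameters, this approach leads to the Ziv-Zakai bound (ZZB) [1, 2]. Bell [3] showed that the ZZB equals the minimum mean square error (MSE) when the posterior density is symmetric and unimodal. Jeong, Dytso and Cardone [4] showed that this condition is also necessary for the bound without the valley filling function.

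For non-random parameters, a common task is to evaluate a given estimator which is specified only as the maximizer of an objective function. Such an estimator is called an implicitly defined estimator (IDE), and the maximum likelihood (ML) estimator is the standard example. Mehmetcik, Orguner and Candan [5] proposed a ZZB-like expression for the MSE of an IDE. Their main theorem [5, Theorem 1] states that the expression is exact for symmetric and unimodal objective functions.

This note gives a proof of that theorem which

- uses only the original assumptions,
- treats positive and negative errors, and both directions of implication, in one line,
- is deterministic until its last step.

The proof builds on two earlier ideas. The first is that, under symmetry and unimodality, the candidate with the larger objective value is the one nearer to the estimate. This is the principle behind the tightness of the ZZB [3], [4, Proposition 2], and its conclusion appears in [5] as two equivalences of events. The second is a check made in [5, Eqn. (11)], where the expression is evaluated for a constant estimator with a quadratic objective function. The observation made here is that, once the measurements are fixed, the first idea reduces the whole theorem to the calculation in that check.

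*Notation:* $I(\cdot)$ is the indicator of an event. $P$ and $\mathbb{E}$ refer to the true distribution of the measurements. Equation numbers of [5] are those of its extended version.

## 2. Problem Definition

Let $\mathbf{x}\in\mathbb{C}^N$ be a random measurement vector with an arbitrary distribution. Let $\mathcal{L}(\mathbf{x};\theta)$, $\theta\in\mathbb{R}$, be a real-valued objective function. The corresponding IDE is the random variable

$$
\hat\theta\triangleq\arg\max_{\theta}\mathcal{L}(\mathbf{x};\theta).\tag{1}
$$

For a fixed $\theta\in\mathbb{R}$, which need not be the true parameter value, the true and predicted statistics are

$$
V_{\hat\theta}(\theta)\triangleq\mathbb{E}\big[(\hat\theta-\theta)^2\big],\qquad
\widehat V_{\hat\theta}(\theta)\triangleq 2\int_{-\infty}^{\infty}|\epsilon|\,P\big(\mathcal{L}(\mathbf{x};\theta+2\epsilon)\ge\mathcal{L}(\mathbf{x};\theta)\big)\,\mathrm{d}\epsilon.\tag{2}
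$$

Both are allowed to be infinite. The only outside result used to show their equality is Tonelli's theorem [6, Theorem 2.37]: a non-negative measurable function on a product of two $\sigma$-finite measure spaces can be integrated in either order, with the same finite or infinite result.

## 3. Case of a Symmetric and Unimodal Objective Function

**Theorem 1** (Mehmetcik, Orguner and Candan [5]). *Suppose that, for every $\mathbf{x}\in\mathbb{C}^N$,*

1. *$\mathcal{L}(\mathbf{x};\hat\theta+h)=\mathcal{L}(\mathbf{x};\hat\theta-h)$ for every $h\in\mathbb{R}$;*
2. *$\mathcal{L}(\mathbf{x};\cdot)$ is strictly increasing on $(-\infty,\hat\theta)$ and strictly decreasing on $(\hat\theta,\infty)$.*

*Then $V_{\hat\theta}(\theta)=\widehat V_{\hat\theta}(\theta)$ for every $\theta\in\mathbb{R}$.*

**Proof:** Fix $\mathbf{x}$ and put $e\triangleq\hat\theta-\theta$. By the two conditions, $\mathcal{L}(\mathbf{x};t)=g(|t-\hat\theta|)$ with $g$ strictly decreasing on $[0,\infty)$. (The endpoint is included because $\hat\theta$ is a maximizer, so $g(0)\ge g(r/2)>g(r)$ for $r>0$.) Hence, for every real $\epsilon$,

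$$
\mathcal{L}(\mathbf{x};\theta+2\epsilon)\ge\mathcal{L}(\mathbf{x};\theta)
\iff (2\epsilon-e)^2\le e^2
\iff \epsilon(\epsilon-e)\le 0.\tag{3}
$$

These values of $\epsilon$ form the segment between $0$ and $e$. Over this segment, the region under the graph of $2|\epsilon|$ is a triangle with base $|e|$ and height $2|e|$. Its area is $e^2$, so

$$
\boxed{(\hat\theta-\theta)^2=2\int_{-\infty}^{\infty}|\epsilon|\,I\big(\mathcal{L}(\mathbf{x};\theta+2\epsilon)\ge\mathcal{L}(\mathbf{x};\theta)\big)\,\mathrm{d}\epsilon.}\tag{4}
$$

By (3), the integrand is a non-negative Borel function of $(e,\epsilon)$. Taking the expectation of (4) and moving it inside the integral by Tonelli's theorem gives $V_{\hat\theta}(\theta)=\widehat V_{\hat\theta}(\theta)$. $\blacksquare$

**Remark 1** (Measurability). As in [5], $\hat\theta$ is taken to be a random variable. This is automatic if $\mathcal{L}(\cdot;t)$ is measurable for each $t$. Indeed, (3) with $\theta=c-1$ and $\epsilon=1$ gives $\{\hat\theta\ge c\}=\{\mathcal{L}(\mathbf{x};c+1)\ge\mathcal{L}(\mathbf{x};c-1)\}$.

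The MSE expression of [5, Remark 1] is the case in which $\theta$ is the true parameter value $\bar\theta$. Its ML form [5, Corollary 1] is recovered as follows.

**Corollary 1** (ML estimation). *Let $\mathbf{x}$ have the density $f(\mathbf{x};\bar\theta)$, and let $\mathcal{L}=f$ satisfy conditions 1 and 2. Then*

$$
\mathbb{E}\big[(\hat\theta-\bar\theta)^2\big]=2\int_{-\infty}^{\infty}|\epsilon|\,P\left(\frac{f(\mathbf{x};\bar\theta+2\epsilon)}{f(\mathbf{x};\bar\theta)}\ge1\right)\mathrm{d}\epsilon.\tag{5}
$$

**Proof:** Apply Theorem 1 with $\theta=\bar\theta$. Then divide the inequality inside the probability by $f(\mathbf{x};\bar\theta)$, which is positive with probability one. $\blacksquare$

The remaining sections are not needed for these results.

## 4. Relationship to Earlier Results

### 4.1. Relationship to the Original Proof

The only earlier proof of Theorem 1 known to us is that of [5, Appendix A]. It has four stages.

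1. The second moment is written as an integral of tail probabilities, using a formula quoted from [2, 3], and is split into right and left tails.
2. The right tail event is identified with a comparison event by proving two implications. Each uses a case distinction on the position of $\hat\theta$ and a reflection about $\hat\theta$, and one is argued by contraposition.
3. The analogous argument is invoked for the left tail.
4. The two integrals are recombined by a change of variable.

Stages 2 and 3 are replaced by the single line (3), because comparing squared distances does not require knowing on which side of $\hat\theta$ a point lies. Stages 1 and 4 disappear because the integration over $\epsilon$ is done first, so the tails are never separated. No stronger tool is needed in return, since the tail formula of stage 1 is itself an application of Tonelli's theorem.

### 4.2. Relationship to the Tightness of the ZZB

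In the Bayesian problem, symmetry and unimodality are necessary as well as sufficient for tightness [4, Corollary 1]. The identity (4) has a similar property. Let $W(\mathbf{x};\theta)$ denote its right hand side.

**Proposition 1.** *Fix $\mathbf{x}$, and let $\mathcal{L}(\mathbf{x};\cdot)$ be continuous on $\mathbb{R}$ with a maximizer $\hat\theta$. Then $W(\mathbf{x};\theta)=(\hat\theta-\theta)^2$ for every $\theta\in\mathbb{R}$ if and only if conditions 1 and 2 hold at $\mathbf{x}$.*

**Proof:** Sufficiency is (4). Necessity is shown in Appendix A by integrating over intervals centered at $\hat\theta$. $\blacksquare$

The proposition concerns a fixed measurement vector. It does not rule out an equality of the averaged quantities in (2) through cancellation between different measurement vectors.

## 5. Extension to Other Moments and to Finite Support

The weight $2|\epsilon|$ plays no role in (3). Under the conditions of Theorem 1, the same proof therefore gives, for any Borel function $w\ge0$,

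$$
\int_{-\infty}^{\infty}w(\epsilon)\,P\big(\mathcal{L}(\mathbf{x};\theta+2\epsilon)\ge\mathcal{L}(\mathbf{x};\theta)\big)\,\mathrm{d}\epsilon
=\mathbb{E}\left[\int_{\min(0,e)}^{\max(0,e)}w(\epsilon)\,\mathrm{d}\epsilon\right].\tag{6}
$$

The choice $w(\epsilon)=p|\epsilon|^{p-1}$ with $p>0$ yields $\mathbb{E}[|\hat\theta-\theta|^p]$. An extension to other moments was anticipated in [5, Section 2].

Now keep the same objective function, but maximize it only over an interval $[\theta-a,\theta+b]$ with $a,b\ge0$. The maximizer $\hat\theta_c$ is the point of the interval nearest to $\hat\theta$, so its error $\hat\theta_c-\theta$ is $e$ clipped to $[-a,b]$.

The finite support expression $\widehat V_c$ of [5, Eqn. (9)] restricts the integral in (2) to $[-a/2,b/2]$. By (6), it equals the second moment of $e$ clipped to $[-a/2,b/2]$. Halving the clipping limits cannot increase the clipped magnitude, and reduces it by at most a factor of two. Consequently,

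$$
\widehat V_c\le\mathbb{E}\big[(\hat\theta_c-\theta)^2\big]\le4\,\widehat V_c.\tag{7}
$$

In this setting the finite support expression is thus a lower bound on the true value.

## 6. Conclusions

The exact MSE expression of [5] is the expectation of a deterministic identity. A symmetric and unimodal objective function ranks candidates by their distance to the estimate. The offsets $\epsilon$ counted in the expression therefore fill the segment between zero and the estimation error, and integrating $2|\epsilon|$ over this segment gives the squared error. Among continuous objective functions, this identity holds for all $\theta$ exactly when the assumptions of the theorem hold.

## Appendix A. Proof of Proposition 1

Assume that the identity holds for every $\theta$. Translate the parameter so that $\hat\theta=0$, and write $\ell(t)\triangleq\mathcal{L}(\mathbf{x};t)$. With $t=\theta+2\epsilon$, the assumption becomes

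$$
\theta^2=\int_{\mathbb{R}}K(t,\theta)\,\mathrm{d}t,\qquad
K(t,\theta)\triangleq\tfrac12|t-\theta|\,I\big(\ell(t)\ge\ell(\theta)\big).\tag{A.1}
$$

We use a weighted form of the counting argument for tournament scores [7]. At least one of $\ell(t)\ge\ell(\theta)$ and $\ell(\theta)\ge\ell(t)$ holds, so $K(t,\theta)+K(\theta,t)\ge\frac12|t-\theta|$. For $A=[-r,r]$ with $r>0$, this gives

$$
\int_A\!\int_AK(t,\theta)\,\mathrm{d}t\,\mathrm{d}\theta
\ge\frac14\int_A\!\int_A|t-\theta|\,\mathrm{d}t\,\mathrm{d}\theta
=\frac{2r^3}{3}
=\int_A\theta^2\,\mathrm{d}\theta
=\int_A\!\int_{\mathbb{R}}K(t,\theta)\,\mathrm{d}t\,\mathrm{d}\theta.\tag{A.2}
$$

Since $K\ge0$ and these integrals are finite, $K$ vanishes almost everywhere on $\{|\theta|\le r<|t|\}$. Letting $r$ range over the positive rationals, we obtain

$$
\ell(t)<\ell(\theta)\quad\text{for almost every pair }(t,\theta)\text{ with }|\theta|<|t|.\tag{A.3}
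$$

The pairs satisfying (A.3) are dense in $\{|\theta|\le|t|\}$. By continuity, $\ell(t)\le\ell(\theta)$ whenever $|\theta|\le|t|$. Thus $\ell$ is even, which is condition 1, and it is non-increasing on $[0,\infty)$.

If $\ell(u)=\ell(v)$ for some $0\le u<v$, then $\ell$ is constant on $[u,v]$, contradicting (A.3). Hence $\ell$ is strictly decreasing on $[0,\infty)$, and condition 2 follows by evenness. $\blacksquare$
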